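# CONCAVITY OF THE PRODUCTION RATE IN NETWORKS WITH OPERATION-DEPENDENT FAILURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dependence of the production rate on the buffer sizes is studied for transfer lines, assembly networks and closed loops without dynamic routing. For continuous material, failure rates proportional to utilization and repair times with nonincreasing densities, we prove that the production rate is jointly concave in the buffer sizes, the machine speeds and the mean volumes between failures. For discrete parts, we prove concavity in the buffer sizes when the service times are independent, identically distributed at each machine, and have log-concave distribution functions. These results cover the standard Markovian models of unreliable lines of any length. They follow from an exact representation of the machines by exogenous linear constraints. The condition on the repair times is necessary for a stronger, stochastic form of concavity. With constant repair times, even the production rate of a two-machine line can fail to be concave.

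Key words: Unreliable queueing systems; operation-dependent failures; buffer allocation; stochastic concavity; event graphs.

# 1. INTRODUCTION

## Overview

A basic question in the design of a production system is whether storage has diminishing returns. If the production rate is concave in the buffer sizes, the allocation of storage is a convex problem.

Tsitsiklis (Ref. 1, Theorem 6.1) proved such a result for a routing system whose machines fail at the same rate whether or not they are working. He placed all systems on one probability space and averaged their trajectories. He excluded machines whose failure rates increase with utilization, noting that they call for a different approach.

For discrete parts, concavity was proved for exponential servers in series in Refs. 2–3. It was extended to event graphs and fork-join networks in Refs. 4–5. The most general published result that we know of is that of Ref. 5. It allows PERT service times, that is, completion times of acyclic graphs of independent exponential tasks. This class contains the Erlang distributions, but not the distribution of a short operation which is occasionally prolonged by a long repair.

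The standard models of transfer lines are of the excluded kind: a machine can fail only while it works (Refs. 6–7). The buffer allocation algorithms of Refs. 8–9 take concavity for such lines as a working assumption. To our knowledge, it has not been proved for lines of arbitrary length. Sample path convexity is known with respect to the machine cycle times (Ref. 10). With respect to the buffer sizes, however, the usual sample paths can be discontinuous (see Ref. 11).

In this paper we prove the concavity assumption, in the following forms.

1. For continuous material and nonincreasing repair densities, the production rate is jointly concave in the buffer sizes, the speeds and the mean volumes between failures (Theorem 3.1 and Corollary 3.1).
2. For discrete parts and independent service times, identically distributed at each machine, it suffices that the distribution functions be log-concave (Theorem 4.1). This includes the model of Ref. 6 and all PERT, gamma, Weibull, lognormal, uniform, hyperexponential and Pareto distributions.

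Both results hold for networks of any size without routing decisions. In section 5 we show that neither remains true for arbitrary distributions, and that the condition on the repair times characterizes stochastic concavity of a single machine. In section 6 we reduce near-optimal buffer allocation, for continuous lines with exponential repairs, to one linear program.

## Problem Description.

We consider machines connected by finite buffers. A machine draws from all of its input buffers and delivers to all of its output buffers. It works as fast as its own speed and the buffer levels permit. Its failure rate is proportional to its current speed, while repairs proceed in real time.

The failures of such a machine are attached to points of its cumulative production. A slightly larger buffer may let it reach one of these points before it is blocked, rather than long afterwards. Two systems with different buffers are therefore down at different times, and the average of their trajectories need not be feasible.

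Our approach is to generate the randomness from a field indexed by both time and volume. Read in order of increasing volume, the field produces independent failures with the prescribed repair times. Read in order of increasing time, it produces restrictions of the form "at most $y$ units may be made between times $u$ and $u+s$." The distribution of these restrictions does not depend on the buffers or on the trajectory. Since they are linear, the averaging argument of Ref. 1 applies to them.

The description of a network by cumulative counts is standard (Ref. 12). We also use two classical factorizations. A nonincreasing density is a mixture of uniform densities (Khinchine; see Ref. 13), and a log-concave distribution function is self-decomposable with respect to maxima (Ref. 14). The new step is the passage between the two readings of the field.

## 2. THE CONTINUOUS AND THE DISCRETE MODEL.

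In this section we define the two models and the performance criterion.

A network is a directed graph on machines $M_1,\dots,M_n$. Each arc $(j,i)$ carries a *marking* $b_{ji}\ge0$, which is the largest amount by which the cumulative production of $M_i$ may exceed that of $M_j$. A buffer from $M_j$ to $M_i$, of size $N$ and initial content $x$, gives $b_{ji}=x$ and $b_{ij}=N-x$. In particular, an initially empty transfer line has $b_{i,i+1}=0$ and $b_{i+1,i}=N_i$. Concavity in $b$ thus includes concavity in the buffer sizes and in the population of a closed loop.

**Continuous Material.**

Machine $M_i$ has a speed $\mu_i\in(0,\infty)$, a measurable availability $\alpha_i(t)\in[0,1]$ and a nondecreasing cumulative supply $a_i(t)\in[0,\infty]$. A *plan* is a function $F:\mathbb R\to\mathbb R^n$ which vanishes for $t\le0$ and satisfies, for $0\le s\le t$, all $i$ and all arcs $(j,i)$,

$$0\le F_i(t)-F_i(s)\le\mu_i\int_s^t\alpha_i(\tau)\,d\tau,\tag{2.1}$$

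$$F_i(t)\le a_i(t),\qquad F_i(t)\le F_j(t)+b_{ji}.\tag{2.2}$$

For an ordinary transfer line, $\alpha_i\equiv1$ and $a_i\equiv\infty$. Time-dependent failures, as in Ref. 1, may be added by taking $\alpha$ random, independent of everything else, and conditioning on it.

A *failure* of $M_i$ is a pair $(z,x)$ of positive numbers. A plan respects it if

$$F_i(t)<z\ \Rightarrow\ F_i(t+x)\le z,\qquad\forall t.\tag{2.3}$$

That is, on reaching volume $z$ the machine stays there for at least $x$ time units. The failures of the different machines form independent Poisson processes with intensities

$$w_i^{-1}\,dz\,G_i(dx).\tag{2.4}$$

Here $w_i\in(0,\infty)$ is the mean volume between failures and $G_i$ is the distribution function of the repair time, with $G_i(0)=0$. A machine running at speed $v$ fails at rate $v/w_i$. We write $p_i=\mu_i/w_i$ for the rate at full speed. We also allow reliable machines, which have no failures.

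The pointwise supremum of all plans that respect the failures is again such a plan. We call this greatest plan the *production process*. It is the usual evolution, in which no machine waits unnecessarily.

**Discrete Parts.**

Here the graph is strongly connected and has a loop $(i,i)$ with $b_{ii}=1$ at every machine. The markings are integers and are *live*, meaning that every directed cycle has positive total marking. The service times $\sigma_i(k)\ge0$ are independent, with distribution function $G_i$ at $M_i$. They are not all almost surely zero. The $k$-th operation of $M_i$ starts and ends at

$$S_i(k)=\max_{(j,i)}C_j(k-b_{ji}),\qquad C_i(k)=S_i(k)+\sigma_i(k),\tag{2.5}$$

where $C_j(k)=0$ for $k\le0$. Repairs are counted as part of the service time. Equation (2.5) describes blocking before service. Blocking after service is obtained by inserting machines with zero service time.

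Let $A_i(t)$ and $D_i(t)$ be the numbers of $k\ge1$ with $S_i(k)\le t$ and $C_i(k)\le t$, respectively. They vanish for $t<0$, and

$$A_i(t)=\min_{(j,i)}\,[D_j(t)+b_{ji}],\qquad t\ge0.\tag{2.6}$$

By strong connectivity, $D_i(t)$ is bounded by a constant plus the renewal count of a machine whose service time is not identically zero. Hence it has finite expectation.

**Performance Criterion.**

The production rate at a given machine is, in the two models,

$$\theta=\liminf_{t\to\infty}\frac{E[F_i(t)]}{t},\qquad\theta=\liminf_{t\to\infty}\frac{E[D_i(t)]}{t}.\tag{2.7}$$

In a strongly connected network it does not depend on $i$.

## 3. CONCAVITY IN THE CONTINUOUS MODEL.

In this section we replace the failures by linear constraints. We assume that each $G_i$ has a nonincreasing density $g_i$, taken right-continuous on $(0,\infty)$. Equivalently, $G_i$ is concave on $[0,\infty)$. This holds for exponential repairs and for machines with several exponential failure modes.

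Define a measure $m_i$ on $(0,\infty)$ by

$$m_i((x,\infty))=g_i(x).\tag{3.1}$$

Then $\int s\,m_i(ds)=\int g_i(x)\,dx=1$. For each unreliable machine, let $\Lambda_i$ be a Poisson process of points $(u,s,y)\in\mathbb R\times(0,\infty)^2$ with intensity $du\,m_i(ds)\,dy$. These processes are taken independent. For a parameter set $\pi=(b,\mu,w,a)$, let $F^\pi$ be the greatest plan satisfying

$$F_i(u+s)-F_i(u)\le w_i\,y,\qquad\forall(u,s,y)\in\Lambda_i,\ \forall i.\tag{3.2}$$

Note that $\Lambda$ does not depend on $\pi$.

**Theorem 3.1:** Assume that the repair times have nonincreasing densities. Then,

a) For every $\pi$, the process $F^\pi$ has the distribution of the production process.

b) For every realization of $\Lambda$, and all $i$ and $t$, the function $\pi\mapsto F_i^\pi(t)$ is nondecreasing and concave.

The proof uses two further kinds of constraints on a machine $M_i$. A plan respects the *window* $(u,s,y)$ if $F_i(u+s)-F_i(u)\le y$. It respects the *barrier* $(u,s,z)$, of *level* $z$, if

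$$F_i(u)<z\ \Rightarrow\ F_i(u+s)\le z.\tag{3.3}$$

The following facts are immediate from the definitions.

(P1) Respect of a failure, window or barrier is preserved by suprema of plans. Hence every collection of such constraints has a greatest plan.

(P2) It is also preserved by *stopping*, that is, by passing to $F(\cdot\wedge t)$.

(P3) Respect of a barrier is preserved by passing to the componentwise minimum $F\wedge c$, for $c>0$. This is again a plan, because $b\ge0$.

In each use below, only finitely many constraints can be violated by plans stopped at a given time. By compactness of the set of stopped plans, the values of the greatest plan are upper semicontinuous in the coordinates of these constraints. In particular, they are measurable.

Call a set $\Pi$ of barriers *locally finite* if, for each $T$, only finitely many of them satisfy $u<T$, $u+s>0$ and $z<T$. Let $F$ be the greatest plan respecting $\Pi$, and put

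$$\tau_i(z)=\inf\{t:F_i(t)\ge z\}.$$

Let $\bar\tau_i(z)=\tau_i(z)$ if this is finite, and $\bar\tau_i(z)=0$ otherwise. From the barriers $\Pi_i$ of $M_i$ we form failures and windows:

$$\Phi_i=\{(z,\ u+s-\bar\tau_i(z)):\ (u,s,z)\in\Pi_i,\ u<\bar\tau_i(z)<u+s\},\tag{3.4}$$

$$W_i=\{(u,\ s,\ z-F_i(u)):\ (u,s,z)\in\Pi_i,\ z>F_i(u)\}.\tag{3.5}$$

**Lemma 3.1:** If $\Pi$ is locally finite, then $F$ is the greatest plan respecting the failures $\Phi$. It is also the greatest plan respecting the windows $W$.

**Proof:** By (3.3), $F$ respects $W$. Consider a failure in (3.4). If $\tau_i(z)=\infty$, it is trivially respected. Otherwise, $u<\tau_i(z)$ gives $F_i(u)<z$ and hence $F_i(u+s)\le z$, which implies (2.3).

Let $F'$ be the greatest plan for either $\Phi$ or $W$. We have shown that $F'\ge F$. Suppose that $F'\ne F$, and let $t_0\ge0$ be the largest time up to which they agree. By local finiteness, we may choose $\delta\in(0,1)$ so that no barrier of any machine $M_i$ with $u<t_0+1$ and $u+s>0$ has its level in $(F_i(t_0),F_i(t_0)+\mu_i\delta]$. Let $F''$ be $F'$ stopped at $t_0+\delta$.

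Suppose that $F''$ violates a barrier, so that

$$F_i''(u)<z<F_i''(u+s).\tag{3.6}$$

Then $u<t_0+\delta$, $u+s>0$ and $z<F_i(t_0)+\mu_i\delta$. By the choice of $\delta$, we must have $z\le F_i(t_0)$. It follows that $u<t_0$ and $F_i'(u)=F_i(u)<z$. It also follows that $F_i'$ and $F_i$ first reach $z$ at the same time $\tau_i(z)\le t_0$. By (3.6), this time lies in $(u,u+s)$.

The barrier therefore gives rise to both a failure in (3.4) and a window in (3.5). Either of them forces $F_i'(u+s)\le z$, contradicting (3.6).

So $F''$ respects $\Pi$, and $F''\le F$. Thus $F'=F$ up to time $t_0+\delta$, contrary to the choice of $t_0$. ∎

We next use Watanabe's characterization of Poisson processes, in the following form (Ref. 15, Theorem II.4.8). Suppose that an adapted integer-valued random measure on $[0,\infty)\times E$, with $E$ a Borel subset of a Euclidean space, has compensator $dt\,\nu(de)$, where $\nu$ is deterministic and $\sigma$-finite. Then it is a Poisson process with that intensity, independent of the initial $\sigma$-algebra.

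**Lemma 3.2:** Let the $g_i$ be bounded, nonincreasing and integrable, not necessarily with integral one, and define $m_i$ by (3.1). Let the $\Pi_i$ be independent Poisson processes of barriers with intensities $w_i^{-1}du\,m_i(ds)\,dz$. Then $\Pi$ is almost surely locally finite, and

a) The $\Phi_i$ are independent Poisson processes with intensities $w_i^{-1}dz\,g_i(x)\,dx$.

b) The $W_i$ are independent Poisson processes with intensities $w_i^{-1}du\,m_i(ds)\,dy$.

**Proof:** The expected number of barriers of $M_i$ with $u<T$, $u+s>0$, $z<T$ is $(T/w_i)\int(T+s)\,m_i(ds)$, which is finite.

a) We reveal the barriers of all machines in order of increasing level. A plan bounded by $z$ respects every barrier of level at least $z$. By (P3), $F\wedge z$ is therefore the greatest plan bounded by $z$ which respects the barriers of level below $z$. So $\tau_i(z)$ is determined by these barriers. It is also left-continuous in $z$. Hence $\tau_i$ and $\bar\tau_i$ are predictable.

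For any fixed $\tau$, the map $(u,s)\mapsto x=u+s-\tau$ carries the restriction of $du\,m_i(ds)$ to $\{u<\tau<u+s\}$ onto

$$m_i((x,\infty))\,dx=g_i(x)\,dx.$$

This does not depend on $\tau$. By the compensation formula, the point process $\Phi$, with $z$ as its time variable and $(i,x)$ as its mark, has compensator $w_i^{-1}dz\,g_i(x)\,dx$. Watanabe's theorem gives (a).

b) We now reveal the barriers in order of increasing $u$, including those with $u\le0$ in the initial $\sigma$-algebra. A plan stopped at $t$ respects every barrier with $u\ge t$. By (P2), $F(t)$ is determined by the barriers with $u<t$. Being continuous, $F$ is predictable.

The map $z\mapsto z-F_i(u)$ carries Lebesgue measure on $(F_i(u),\infty)$ onto Lebesgue measure on $(0,\infty)$. Hence the windows with $u>0$ have compensator $w_i^{-1}du\,m_i(ds)\,dy$. They are therefore Poisson, and independent of the barriers with $u\le0$. The latter coincide with their windows, since $F_i(u)=0$ for $u\le0$. ∎

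**Proof of Theorem 3.1:** a) Suppose first that the densities are bounded, and let $F$ be the greatest plan for the barriers of Lemma 3.2. By Lemmas 3.1 and 3.2a, $F$ is a production process. By Lemmas 3.1 and 3.2b, it is distributed as $F^\pi$, because the windows $(u,s,w_iy)$ in (3.2) have the intensity found in Lemma 3.2b.

In general, restrict $m_i$ to $s>\eta$. This replaces $g_i(x)$ by the bounded function $g_i(\max\{x,\eta\})\le g_i(x)$. The preceding argument shows that the two processes so modified have the same distribution. Put

$$e_i(\eta)=\int_{(0,\eta]}s\,m_i(ds),$$

which tends to zero with $\eta$.

Fix $T$ and use (P2). The production process on $[0,T]$ depends only on the failures with $z<\mu_iT$. The expected number of these deleted by the modification is $\mu_iTe_i(\eta)/w_i$. The process $F^\pi$ on $[0,T]$ depends only on the points of $\Lambda_i$ with $-s<u<T$ and $w_iy<\mu_i\min\{s,T\}$. The expected number of these that are deleted is at most $\mu_i(T+\eta)e_i(\eta)/w_i$. So each process agrees on $[0,T]$ with its modification, with probability tending to one. This proves (a).

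b) Let $\pi\ge c\pi'+(1-c)\pi''$, with $c\in(0,1)$. The constraints (2.1), (2.2) and (3.2) are jointly linear in the plan and the parameters, and they become weaker as the parameters increase. Hence $cF^{\pi'}+(1-c)F^{\pi''}$ satisfies them with parameters $\pi$. Since $F^\pi$ is the greatest such plan,

$$F^\pi\ge cF^{\pi'}+(1-c)F^{\pi''}.\qquad∎$$

**Corollary 3.1:** If the repair times have nonincreasing densities, then $E[F_i(t)]$, for every $t$, and the production rate $\theta$ are nondecreasing and jointly concave in $(b,\mu,w)$. If instead of $w$ the rates $p_i$ are held fixed, they are jointly concave in $(b,\mu)$.

**Proof:** Take expectations in Theorem 3.1. A lower limit of concave functions is concave. For fixed $p_i$, the parameter $w_i=\mu_i/p_i$ is linear in $\mu_i$. ∎

The last assertion is the counterpart of Theorem 6.1 of Ref. 1 for operation-dependent failures.

## 4. CONCAVITY IN THE DISCRETE MODEL.

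With discrete parts, several barriers may fall on the same part, and the last one to expire determines its service time. This leads to a condition on $\log G_i$ rather than on $G_i$. We assume one of the following.

(L1) Every distribution function $G_i$ is log-concave on $\mathbb R$.

(L2) All service times are integers, and $G_i(x)^2\ge G_i(x-1)G_i(x+1)$ for all $i$ and all integers $x$.

We write $D^b$ for the vector formed by finitely many fixed coordinates $D_i(t)$, when the marking is $b$.

**Theorem 4.1:** Assume (L1) or (L2). Let $b,b^1,\dots,b^m$ be live integer markings with $b\ge\sum_rc_rb^r$, where $c_r\ge0$ and $\sum_rc_r=1$. Then, for every nonnegative, nondecreasing, concave function $\varphi$ on the nonnegative orthant,

$$E[\varphi(D^b)]\ge\sum_rc_rE[\varphi(D^{b^r})].\tag{4.1}$$

In particular, $\theta(b)\ge\sum_rc_r\theta(b^r)$.

**Proof:** We first assume (L2), so that all times are integers. For $x\ge0$, let

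$$H_i(x)=G_i(x)/G_i(x+1),$$

with $0/0=0$. By (L2), $H_i$ is nondecreasing, and it tends to one. It is thus a distribution function on the nonnegative integers, and

$$\prod_{l\ge0}H_i(x+l)=G_i(x).\tag{4.2}$$

Let $L_i(u,k)$, for $u\in\mathbb Z$ and $k\ge1$, be independent, with distribution $H_i$. We call the variables with a given $(i,k)$ a *row*, and those with a given $u$ a *column*. Fix a live marking $b$. Define the starting times by the first equation in (2.5), and the completion times by

$$C_i(k)=\max_{u\le S_i(k)}\,[u+L_i(u,k)].\tag{4.3}$$

*Reading by rows.* The arcs with zero marking form an acyclic graph. Order the pairs $(i,k)$ first by $k$, and then by a topological order of this graph. Then $S_i(k)$ is determined by the earlier rows. Conditionally on them, (4.2) gives

$$\Pr\big(C_i(k)-S_i(k)\le x\big)=\prod_{l\ge0}H_i(x+l)=G_i(x).$$

So the service times are independent and have the required distributions. We have constructed the process of section 2.

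*Reading by columns.* By induction along the same order, $S_i(k)\wedge(t+1)$ and $C_i(k)\wedge(t+1)$ are determined by the columns $u\le t$. The same is therefore true of $A_i(t)$. Define

$$L_i'(u,y)=L_i\big(u,\ A_i(u-1)+y+1\big),\qquad y=0,1,\dots\tag{4.4}$$

For $u\le0$ we have $A_i(u-1)=0$. For $u\ge1$, the shift applied to column $u$ is determined by the earlier columns, of which column $u$ is independent. By induction on $u$, the variables $L_i'(u,y)$ are independent, with distribution $H_i$. In particular, the distribution of $L'$ does not depend on $b$.

We now express the counts in terms of $L'$. Let $t\ge0$. By (4.3), $C_i(k)>t$ holds if and only if either $S_i(k)>t$, or $u+L_i(u,k)>t$ for some $u\le\min\{t,S_i(k)\}$. Moreover, $u\le S_i(k)$ is equivalent to $k>A_i(u-1)$. Since $D_i(t)+1$ is the first $k$ with $C_i(k)>t$, we obtain

$$D_i(t)=\min\{A_i(t),R_i(t)\},\tag{4.5}$$

$$R_i(t)=\inf\{A_i(u-1)+y:\ u\le t,\ y\ge0,\ u+L_i'(u,y)>t\}.\tag{4.6}$$

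Let $d_{ji}(b)$ be the least total marking of a path from $j$ to $i$, with $d_{ii}=0$. We claim that

$$D_i(t)=\min_j\,[R_j(t)+d_{ji}(b)].\tag{4.7}$$

Repeated use of (2.6) and (4.5) gives the inequality $\le$. For the converse, start at $i$. As long as $D\ne R$ at the current machine, move backwards along an arc that attains the minimum in (2.6). No machine can be visited twice, because the resulting cycle would have zero total marking. The procedure therefore stops at some $j$ with $D_j(t)=R_j(t)$, and this proves (4.7).

Equations (4.6), (4.7) and (2.6) determine $R$, $D$ and $A$ from $L'$ and $b$, recursively in $t$. They make sense for all real $b\ge0$. They involve only sums and infima, over index sets that do not depend on $b$. By induction, $D_i(t)$ is a nondecreasing concave function of $b$ for each fixed $L'$.

We may now drive the systems with markings $b,b^1,\dots,b^m$ by one common array $L'$. Each has the correct distribution, and $D^b\ge\sum_rc_rD^{b^r}$. This implies (4.1).

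Finally, assume (L1). Replace each service time $\sigma$ by $h\lfloor\sigma/h\rfloor$, where $h=2^{-l}$. In units of $h$, the new distribution function is $x\mapsto G_i((x+1)h-)$, which satisfies (L2). So (4.1) holds for the rounded systems.

As $h\downarrow0$, the rounded completion times increase to the original ones. Hence the rounded counts decrease to the original counts. For small $h$, some rounded service time is not identically zero, so the counts are integrable. Being integers, they are eventually constant. Since $\varphi$ grows at most linearly, dominated convergence gives (4.1). The assertion about $\theta$ follows from (2.7). ∎

**Corollary 4.1:** The conclusions of Theorem 4.1 hold in each of the following cases.

a) Time is discrete, operations take one period, and machines have operation-dependent failures with geometric repair times, as in Ref. 6.

b) Operations, operation-dependent failures and repairs are all exponential, as in Ref. 16.

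c) Each service time is constant, uniform, gamma, Weibull, lognormal, hyperexponential, Pareto or PERT. Different machines may have different types.

**Proof:** a) With repairs counted in the service time (Ref. 7), a machine with failure probability $p$ and repair probability $r$ has $G(0)=0$ and $G(x)=1-p(1-r)^{x-1}$ for $x\ge1$. This sequence is concave on $x\ge1$, so (L2) holds.

b) With rates $\mu,p,r>0$, the service time has Laplace transform

$$\frac{\mu(r+\xi)}{\xi^2+(\mu+p+r)\xi+\mu r}.$$

The denominator equals $-pr$ at $\xi=-r$, so its two negative roots lie on either side of $-r$. Both residues are therefore positive. The density is decreasing, and (L1) holds.

c) A distribution function is log-concave if its density is log-concave, or is nonincreasing to the right of the left endpoint of its support. The lognormal distribution function is also log-concave (see Ref. 16 for these facts). Constants clearly satisfy (L1).

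It remains to treat a PERT time. This is a convex function $f(\xi)$, the length of a longest path, of a vector $\xi$ of independent exponential variables. The set $\{(\xi,x):f(\xi)\le x\}$ is convex and $\xi$ has a log-concave density. Marginals of log-concave functions are log-concave (Ref. 17), so $\Pr(f(\xi)\le x)$ is log-concave in $x$. ∎

## 5. NECESSARY CONDITIONS FOR CONCAVITY.

In this section we show that the hypothesis of Theorem 3.1 cannot be weakened. We then show that, for general distributions, the production rate itself need not be concave.

**Theorem 5.1:** Consider a single machine in the continuous model, with $\alpha\equiv1$ and fixed $\mu,w\in(0,\infty)$. Let $F^a$ be its production process under the supply $a$. The following are equivalent.

a) The repair time has a nonincreasing density.

b) For all times $t_1,t_2$ and every nondecreasing concave $\varphi:\mathbb R^2\to\mathbb R$, the function $a\mapsto E[\varphi(F^a(t_1),F^a(t_2))]$ is concave.

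**Proof:** Theorem 3.1 shows that (a) implies (b). Assume (b). Choose $0<\delta<t_1<t_2$ so that $G$ is continuous at $t_1$, $t_2$, $t_1-\delta$ and $t_2-\delta$. For $d\in(0,1)$ and $\epsilon>0$, let the supply be $\epsilon(1-d)$ on $[0,\delta)$ and $\epsilon$ afterwards. It is affine in $d$.

Fix $\eta\in(0,1/2)$ and put

$$\Delta_k=1-\frac{F^a(t_k)}{\epsilon},\qquad\psi=\max\{\Delta_1-\tfrac12,\ \eta\Delta_2\}.$$

By (b), $J_\epsilon(d)=(w/\epsilon)E[\psi]$ is convex in $d$.

Let $\epsilon\downarrow0$. If there is no failure in the volume interval $(0,\epsilon]$, then $\psi=0$ for small $\epsilon$. Two or more failures have probability $O(\epsilon^2)$, and $0\le\psi\le1$. Exactly one failure has probability $\epsilon/w+O(\epsilon^2)$. It is located at $\epsilon(1-y)$, with $y$ uniform on $(0,1)$. Its repair starts at time $O(\epsilon)$ if $y>d$, and at time $\delta+O(\epsilon)$ if $y<d$.

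In the limit, $\psi=0$ if the repair ends before $t_1$. If it ends between $t_1$ and $t_2$, or after $t_2$, then $\psi$ equals, respectively,

$$\psi_1(y)=\max\{y-\tfrac12,0\},\qquad\psi_2(y)=\max\{y-\tfrac12,\eta y\}.$$

For a repair that starts at time $s$, these two cases have probabilities

$$P_1(s)=G(t_2-s)-G(t_1-s),\qquad P_2(s)=1-G(t_2-s).$$

Hence $J_\epsilon$ converges to

$$J(d)=\sum_{k=1,2}\left[P_k(\delta)\int_0^d\psi_k(y)\,dy+P_k(0)\int_d^1\psi_k(y)\,dy\right],$$

which must be convex. For $d$ slightly larger than $1/2$, we have $\psi_1'(d)=1$ and $\psi_2'(d)=\eta$. Therefore,

$$0\le J''(d)=P_1(\delta)-P_1(0)+\eta\,[P_2(\delta)-P_2(0)].$$

Letting $\eta\downarrow0$, we obtain

$$G(t_2-\delta)-G(t_1-\delta)\ge G(t_2)-G(t_1).\tag{5.1}$$

By right-continuity, (5.1) holds whenever $0<\delta\le t_1<t_2$. Taking $t_2=t_1+\delta$ shows that $G$ is midpoint concave on $[0,\infty)$. Being monotone, it is concave. Since $G(0+)=0$, this is (a). ∎

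**Theorem 5.2:** a) Let the repair time have mean one, and suppose that $G(x)=o(x)$ as $x\downarrow0$. Consider the continuous two-machine line in which $\mu_1=4$, $w_1=8$, and $M_2$ is reliable with $\mu_2=1$. Then $\theta(N)$ is not concave. This applies to constant and lognormal repair times, and to Erlang repair times of order at least two.

b) There is a discrete two-machine line with independent, bounded service times for which $\theta(1)+\theta(3)>2\theta(2)$.

**Proof:** a) Let $V_k$ be the volume made in the $k$-th up period of $M_1$. Let $X_k$ be the following repair time, and $\ell_k$ the buffer level when that repair begins. While $M_1$ is up and the buffer is not full, three quarters of its output accumulate in the buffer. Thus, with $\ell_0=X_0=0$,

$$\ell_k=\min\{N,\ (\ell_{k-1}-X_{k-1})^++\tfrac34V_k\}.$$

Machine $M_2$ works at unit speed, except for an idle time $X_k-\min\{X_k,\ell_k\}$ during the $k$-th repair.

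If $X_{k-1}\ge N$ and $X_k\ge N$, then $\min\{X_k,\ell_k\}=\min\{N,\frac34V_k\}$. In any case, these two quantities differ by at most $N$. The second has mean $6(1-e^{-N/6})$, and $E[V_k]=8$. By the law of large numbers, the upper and lower limits of the time spent per unit of volume both equal

$$1+\frac{1-6(1-e^{-N/6})}{8}+O(NG(N)).$$

Since $F_2(t)/t$ is bounded, Fatou's lemma gives

$$\theta(N)=\frac{8}{3+6e^{-N/6}}+o(N^2),\qquad N\downarrow0,\tag{5.2}$$

with no error term at $N=0$. The first term has a strictly positive second derivative at zero. Hence $\theta(0)+\theta(2N)>2\theta(N)$ for small $N>0$.

b) Let $M_2$ have service time $1$. Let $M_1$ have service time $2$ with probability $q=1/10$, and $0$ otherwise. Let $N\in\{1,2,3\}$.

When a long operation of $M_1$ starts, at most $N-1\le2$ earlier parts remain at $M_2$. All of them are finished when the long operation ends. The ends of long operations are therefore regeneration times.

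Suppose that the next long operation comes $V$ parts later. It starts $(V-N+1)^+$ time units after the regeneration. The variable $V$ is geometric with mean $1/q$, and $E[(V-N+1)^+]=(1-q)^{N-1}/q$. The renewal reward theorem gives

$$\theta(N)=\frac1{2q+(1-q)^{N-1}}.$$

The three values are $5/6$, $10/11$ and $100/101$, and $5/6+100/101>20/11$. ∎

## 6. THE CAPACITY ASSIGNMENT PROBLEM.

Ref. 1 points out that convexity helps in choosing capacities only if the performance can also be evaluated. In this section we show that (3.2) serves both purposes. Linear programs with sampled capacities have been used as approximate models of flow lines (Ref. 18). Here the sampled model has exactly the right distribution.

Consider a continuous transfer line with exponential repair rates $r_i>0$. We wish to maximize $\theta(N)$ subject to $N\ge0$ and $\sum_iN_i\le B$, where $B>0$. Let $\theta^*$ be the supremum, and define

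$$\mu=\min_i\mu_i,\qquad\Gamma=1+\sum_i\frac{p_i}{r_i},\qquad K=\frac B\mu+\sum_i\frac{1+B/w_i}{r_i},\qquad\theta_T(N)=\frac{E[F_1(T)]}T.$$

**Lemma 6.1:** For every feasible $N$ and every $T>0$,

$$\mu/\Gamma\le\theta(N)\le\theta_T(N)\le(1+K/T)\,\theta(N).$$

**Proof:** For the first inequality, run all machines at speed $\mu$, and stop them all during any repair. This plan respects the failures. Its mean time per unit of volume is $1/\mu+\sum_i1/(w_ir_i)\le\Gamma/\mu$.

For the second, let $F=F^\pi$. Since $F_i\le F_1$, the functions $(F_i(T+t)-F_1(T))^+$ form a plan. Their increments are no larger than those of $F$, so they satisfy (3.2) for $\Lambda$ shifted by $-T$. The shifted process has the same distribution as $\Lambda$. Hence $E[F_1(t)]$ is subadditive in $t$, which gives $\theta\le\theta_T$.

For the third, run the line for time $T$ and then empty it as follows. During any repair, stop all machines. Otherwise, run the machines downstream of the last nonempty buffer at speed $\mu$. Continue until the line is empty and all machines are up.

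The running time of this phase is at most $B/\mu$. Machine $M_i$ has at most one repair in progress at its start, and meets at most $B/w_i$ further failures in expectation. So the phase has mean length at most $K$. Repeating the procedure gives independent, identically distributed cycles. The resulting plan lies below the production process, so $\theta\ge E[F_1(T)]/(T+K)$. ∎

Given $\epsilon,\delta\in(0,1)$, put

$$T=K/\epsilon,\qquad Q=\left\lceil2\Gamma^2\epsilon^{-2}\big(n\ln(1+n/\epsilon)+\ln(4/\delta)\big)\right\rceil.$$

Draw $Q$ independent copies of $\Lambda$, and let $\hat\theta(N)$ be the average of the corresponding values of $F_1^\pi(T)/T$.

**Theorem 6.1:** For a continuous line with exponential repairs, a feasible maximizer $\hat N$ of $\hat\theta$ is obtained from one linear program, whose expected number of variables and constraints is

$$O\Big(nQ\Big[1+\sum_ip_i(T+2/r_i)\Big]\Big).$$

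Let $N^o$ be $(1-\epsilon)\hat N$, with each coordinate rounded up to a multiple of $\epsilon B/n$. Then $N^o$ is feasible and, with probability at least $1-\delta$,

$$\theta(N^o)\ge(1-5\epsilon)\,\theta^*.$$

**Proof:** Only points of $\Lambda_i$ with $-s<u<T$ and $y<p_is$ can restrict a plan stopped at $T$. Since $m_i(ds)=r_i^2e^{-r_is}ds$, their expected number is $p_i(T+2/r_i)$.

For each copy, list the times $0$, $T$ and the endpoints of these windows, clipped to $[0,T]$. Introduce a variable for each $F_i$ at each listed time. Impose $F(0)=0$, (2.1) between consecutive times, (2.2) at each time, and (3.2) for the clipped windows. Linear interpolation turns any solution into a stopped plan satisfying (3.2), and every such plan gives a solution. The variables $N_i$ are common to all copies and enter linearly. Maximizing the average of $F_1(T)/T$ is the required program.

Feasibility of $N^o$ is clear. Fix a feasible $N^*$ with $\theta(N^*)\ge(1-\epsilon)\theta^*$. There are at most $(1+n/\epsilon)^n$ feasible grid points. Each sample value lies in $[0,2\mu]$, since $F_1(T)\le\mu T+B$ and $T\ge B/\mu$.

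By Hoeffding's inequality and Lemma 6.1, at any fixed feasible point,

$$\Pr\big(|\hat\theta-\theta_T|>\epsilon\theta_T\big)\le2\exp\big(-Q\epsilon^2/(2\Gamma^2)\big).$$

So, with probability at least $1-\delta$, the relative error is at most $\epsilon$ at $N^*$ and at all feasible grid points.

By Theorem 3.1, $\hat\theta$ is nonnegative, nondecreasing and concave. Hence $\hat\theta(N^o)\ge(1-\epsilon)\hat\theta(\hat N)\ge(1-\epsilon)\hat\theta(N^*)$. Using Lemma 6.1 again,

$$\theta(N^o)\ge\frac{\hat\theta(N^o)}{(1+\epsilon)^2}\ge\frac{(1-\epsilon)^2}{(1+\epsilon)^2}\,\theta(N^*)\ge(1-5\epsilon)\,\theta^*.\qquad∎$$

If the speeds and rates lie in a fixed compact subset of $(0,\infty)$, the expected size of the program is polynomial in $n$, $B$, $1/\epsilon$ and $\ln(1/\delta)$.

## 7. CONCLUSIONS – GENERALIZATIONS.

Our development rests on two properties. The machines interact through linear constraints which admit a greatest solution. In addition, the randomness of each machine can be generated from a field that is homogeneous in both time and volume. Together, these properties turn failures caused by operation into an exogenous disturbance, to which the convexity argument of Ref. 1 applies.

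We have not extended the results of Ref. 1 on dynamic routing. A network with routing decisions has no greatest plan. Moreover, its controller observes only the failures that have occurred, and not the windows, so an average of two control laws need not be admissible. Convexity of the cost-to-go function under operation-dependent failures remains open.

Theorem 5.1 identifies exactly the repair distributions for which stochastic concavity holds. Concavity of the long-run rate alone is a weaker property, and may hold for a somewhat larger class. Theorem 5.2 shows that this class contains no distribution with finite mean and $G(x)=o(x)$, but we have not determined it.
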